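# Bits versus Local Steps: The Optimal Accuracy of Federated Learning with Compressed Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods that compress their iterates, such as FedCRR of Malinovsky & Richtárik (2022), converge only to a neighborhood of the solution. We ask how far local computation can shrink this neighborhood, and answer the question for arbitrary algorithms. Our main theorem extends the Nemirovski–Yudin lower bound to methods that receive advice. Suppose that a randomized method gets $Bd$ bits from a party that knows the whole $d$-dimensional problem, and then computes $K$ exact gradients. In high dimension, its worst-case relative distance to the solution is at least $(1-o(1))2^{-B}\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^K$, where $\kappa$ is the condition number. For quadratics this is tight within a factor of two. We prove the theorem for finite sums under any sampling order. We then use it to determine the smallest neighborhood attainable with compressed iterates, as a function of precision, local work and data heterogeneity. A compressed splitting method attains this neighborhood up to logarithmic factors.

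## 1 Introduction

In federated training, $M$ clients fit a common model to data that they do not share. With $n$ losses on each client, the task is

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\qquad f_m(x)=\frac1n\sum_{i=1}^n f_{m,i}(x).\tag{1}$$

Practical methods send compressed messages and let each client compute for a while between them. Each of these tools is well understood on its own. We study how much of one can be exchanged for the other.

**Compressed iterates.** Khaled & Richtárik (2019) analyzed gradient descent whose iterates pass through an unbiased compressor with relative variance $\omega$. The squared error settles at $O(\omega\kappa\|x_*\|^2)$. Chraibi et al. (2019) extended the analysis to distributed fixed-point methods and removed the neighborhood with learned shifts. Recent methods also compress differences (Condat et al., 2026). In these remedies, the client holds a vector whose precision grows without bound.

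**Local steps.** Khaled & Richtárik suggested that compressing only intermittently should permit coarser compression. FedCRR (Malinovsky & Richtárik, 2022) does this: each client runs an epoch of Random Reshuffling in full precision and compresses the result. Its guarantee contains the term

$$\frac{2\omega}{M\gamma\mu}\cdot\frac1M\sum_{m=1}^M\|x_*-\gamma n\nabla f_m(x_*)\|^2,\qquad \gamma\le\frac1L.\tag{2}$$

The authors observe that a smaller stepsize does not remove this term. That leaves open what a better local method, or a better use of the transmitted bits, could achieve. For example, the bits could describe a momentum vector or a preconditioner.

**Lower bounds.** Oracle lower bounds count gradients and allow no side information. They are known for single functions (Nemirovski & Yudin, 1983), for finite sums (Woodworth & Srebro, 2016; Lan & Zhou, 2018), and for randomized methods on quadratics (Braverman et al., 2020). Packing arguments count the bits needed to describe the answer (Tsitsiklis & Luo, 1987; Woodworth & Srebro, 2019), but they do not apply if gradients may be computed after decoding.

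Other trade-offs concern quantized gradients (Lin et al., 2020), memory in nonsmooth optimization (Marsden et al., 2022; Menart et al., 2026), and stored warm starts for projected gradient descent (Pan et al., 2026). We know of no earlier sharp bound for an arbitrary message followed by arbitrary local steps.

## 2 Contributions

**A lower bound with advice.** Suppose that $\|x_*\|\le R$, and let $\rho$ be the accelerated contraction factor defined in (3). Theorem 1 shows that reaching distance $r$ with $B$ bits per coordinate and $K$ component gradients requires

$$B+\frac Kn\log_2\frac1\rho\ \ge\ \log_2\frac Rr-o(1).$$

Thus the contributions of bits and steps add. In the worst case, no message is appreciably more useful than a rounded copy of the solution.

**The optimal neighborhood.** Theorem 2 shows that clients limited to $B$ bits per coordinate between rounds incur a squared error of order at least

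$$R^2\min\Big\{1,\ 4^{-B}\frac\Lambda\mu\Big\},\qquad \Lambda=\min\Big\{L,\ \frac{nL}{K^2}+\frac\zeta R\Big\},$$

whenever $\Lambda\ge8\mu$. Here $\zeta$ measures heterogeneity. The bound allows exponentially many rounds, shared randomness, unrestricted uploads and a server with unlimited memory.

**A matching method.** Theorem 3 attains this error up to logarithmic factors. This determines the necessary number of bits per coordinate up to a doubly logarithmic additive term.

**Table 1.** Bounds on $\|\hat x-x_*\|^2/R^2$. For $B$-bit quantization, $\omega\asymp4^{-B}$.

| Result | Resources | Bound |
|---|---|---|
| Nemirovski & Yudin (1983) | $K$ steps, $n=1$ | $\Omega(\rho^{2K})$ |
| Packing | $B$ bits | $\Omega(4^{-B})$ |
| **Theorem 1** | $B$ bits and $K$ steps | $\ge(1-o(1))4^{-B}\rho^{2K/n}$ |
| Khaled & Richtárik (2019) | one step per round | $O(\omega\kappa)$ |
| **Theorems 2 and 3** | $B$ bits and $K$ steps per round | $\tilde\Theta(\min\{1,4^{-B}\Lambda/\mu\})$ |

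## 3 Preliminaries

The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences. All methods are measurable.

### 3.1 Smoothness, strong convexity and heterogeneity

**Assumption 1.** Every $f_{m,i}$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. The solution of (1) satisfies $\|x_*\|\le R$.

**Assumption 2.** For every client, $\|\nabla f_m(x_*)\|\le\zeta$. When $M=1$, we set $\zeta=0$.

We write

$$\kappa=\frac L\mu,\qquad\kappa_n=1+\frac{\kappa-1}n,\qquad \rho=\frac{\sqrt{\kappa_n}-1}{\sqrt{\kappa_n}+1}.\tag{3}$$

### 3.2 Local methods with advice

An *oracle call* on client $m$ takes an index $i$ and a point $x\in\mathbb R^d$. It returns $f_{m,i}(x)$ and $\nabla f_{m,i}(x)$ exactly.

**Definition 1.** A *local $(B,K)$-method* receives a random seed, independent of the problem, and one of at most $2^{Bd}$ advice strings. It makes at most $K$ adaptive oracle calls and outputs a point. The string may depend arbitrarily on the problem and the seed.

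The order of the indices is unrestricted. Hence Random Reshuffling, Shuffle-Once and sampling with replacement are all covered.

### 3.3 Federated methods with compressed iterates

**Definition 2.** A *federated $(B,K)$-method* runs for $T$ rounds with a shared random seed. In each round, every client runs a local $(B,K)$-method, which may depend on the client and the round. The client may then upload everything it has seen. The server remembers all uploads, chooses each client's next string, and finally outputs a point $\hat x$.

The server can store a client's state on its behalf. The definition therefore covers clients whose downloaded and stored information totals at most $Bd$ bits. FedCRR with $bd$-bit uploads is covered with $K=n$ and $B=Mb$, because those uploads determine the next broadcast.

## 4 Local Steps with Advice

We begin with one client and one round.

**Theorem 1.** *Fix $n,K\ge1$, $B\ge0$ and $\eta\in(0,1]$. Let $d=nJ^2$, where $J\ge C(K(B+K)/\eta)^2$ is an integer. There is a distribution on quadratic problems with $M=1$ that satisfy Assumption 1, such that every local $(B,K)$-method satisfies*

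$$\|\hat x-x_*\|>2^{-B-2\eta}\rho^{K/n}R$$

*with probability at least $1-2^{-\eta d/2}$, simultaneously for all advice strings.*

To take a union bound over the strings, we must show that a method without advice succeeds with probability below $2^{-Bd}$. This is far smaller than the probabilities in the usual randomized lower bounds, and it changes the underlying extremal problem.

Without advice, one bounds the *maximum* of a residual polynomial on the spectrum. Advice can be spent on the eigenspaces where that polynomial is large, so we must bound its *geometric mean*. We do this by placing the eigenvalues of the *inverse* Hessian at Chebyshev nodes, all with the same multiplicity.

**Corollary 1.** *Let $n=1$, fix $B$ and $K$, and let $d=J^2\to\infty$. Over quadratics satisfying Assumption 1, the minimax value of $\mathbb E\|\hat x-x_*\|$ lies between*

$$(1-o(1))\,2^{-B}\rho^KR\qquad\text{and}\qquad(2+o(1))\,2^{-B}\rho^KR.$$

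**Corollary 2.** *Let $K\ge n$. In a dimension polynomial in $B$ and $K$, every local $(B,K)$-method has a problem with convex $L$-smooth components and $\|x_*\|\le R$ on which*

$$\mathbb Ef(\hat x)-f(x_*)\ge c\,4^{-B}\,\frac{nLR^2}{K^2}.$$

## 5 The Neighborhood Caused by Compression

Theorem 1 limits where a client can evaluate its losses. A server might still locate the solution by combining the answers from many rounds. We exclude this by modifying the losses inside a region that no client can reach. Recall that

$$\Lambda=\min\Big\{L,\ \frac{nL}{K^2}+\frac\zeta R\Big\}.$$

**Theorem 2.** *Let $K\ge n$ and $\Lambda\ge8\mu$. Let $d=nJ^2+1$, where $J\ge C(K(B+K))^2$ is an integer. For every federated $(B,K)$-method with $MKT\le2^{d/4}$, there is a problem satisfying Assumptions 1 and 2 on which*

$$\mathbb E\|\hat x-x_*\|^2\ge cR^2\min\Big\{1,\ 4^{-B}\frac\Lambda\mu\Big\}.$$

In particular, storing shifts at a fixed precision cannot remove the neighborhood. Their bits simply count toward $B$.

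## 6 Compressed Federated Splitting

The form of (2) suggests that a larger stepsize would help. A local proximal step provides an effective stepsize of nearly $K^2/(nL)$. We combine such steps through Douglas–Rachford splitting (Lions & Mercier, 1979). Splitting was used to remove client drift by Pathak & Wainwright (2020), and compressing a fixed-point iteration follows Chraibi et al. (2019).

Let $B\ge5$, $\omega=4^{5-B}$ and $U=R+\gamma\zeta$. Write $P_r$ for projection onto the ball of radius $r$ about the origin. Let $\mathcal C$ be unbiased coordinatewise rounding to the grid $U\sqrt{\omega/d}\,\mathbb Z^d$. A bar denotes an average over clients.

**Algorithm 1** Compressed Federated Splitting

1. Set $u_{0,m}=0$ for every client $m$.
2. For $t=0,\dots,T-1$:
   - The server sends $u_{t,m}$ to client $m$.
   - The client starts from $u_{t,m}$ and spends at most $K$ oracle calls running Katyusha (Allen-Zhu, 2018) on $f_m(z)+\frac1{2\gamma}\|z-u_{t,m}\|^2$. Call the result $\hat z_{t,m}$.
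   - The client uploads $q_{t,m}=\mathcal C(P_{4U}\hat z_{t,m})$.
   - The server sets $u_{t+1,m}=\mathcal C\big(P_U(u_{t,m}-q_{t,m}+2\bar q_t-\bar u_t)\big)$.
3. Return $\hat x=\bar q_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Clients keep no state. Every vector that is sent, or stored between rounds, is compressed.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $B\ge5$ and $\Lambda\ge\mu$. Put $\theta=B+\log_2K$ and suppose that $K\ge C\theta n$. In every dimension, there is a federated $(B,K)$-method with $T=\lceil4^B\rceil$ such that*

$$\mathbb E\|\hat x-x_*\|^2\le C\theta^2\,4^{-B}\,\frac\Lambda\mu\,R^2.$$

*The method is Algorithm 1 if $\Lambda<L$, and projected gradient descent with rounded iterates if $\Lambda=L$.*

Solving the bounds of Theorems 2 and 3 for $B$ gives the required precision.

**Corollary 3.** *Let $\varepsilon\le cR^2$ and put*

$$B_*=\frac12\log_2\frac{\Lambda R^2}{\mu\varepsilon}.$$

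*Under the conditions of Theorems 2 and 3, squared error $\varepsilon$ requires $B\ge B_*-C$, and it is attainable with $B=B_*+C\log_2(B_*+\log_2K)$.*

In this range, each doubling of local work saves about one bit per coordinate, until $K$ reaches $\sqrt{nLR/\zeta}$. Beyond that point, heterogeneity determines the precision.

## 7 Conclusion

We proved a sharp first-order lower bound for methods with arbitrary advice, and derived from it the optimal neighborhood for compressed iterates.

Several questions remain. The federated bounds match when clients can make logarithmically many passes and $\Lambda\ge8\mu$, and they leave a factor $\theta^2$ in the error. The lower bounds cover reshuffling, but our local solver samples with replacement. We do not optimize the number of rounds. Finally, our model charges for the information available to a client, so it does not determine whether the factor $1/M$ in (2) is optimal for compressed uploads.

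# Supplementary Materials

## A Basic Facts

**Proposition 1 (Chebyshev polynomials).** Let $\phi_j=(2j-1)\pi/(2J)$ and $y_j=\cos\phi_j$ for $j=1,\dots,J$. Then

$$T_J(w)=2^{J-1}\prod_j(w-y_j),\qquad |T_J'(y_j)|=\frac J{\sin\phi_j},\qquad 2T_J\Big(\frac{\rho+\rho^{-1}}2\Big)=\rho^J+\rho^{-J}.$$

Also, $\sin\phi_j\ge1/J$. For a quadratic problem with $n=1$, the Chebyshev iteration with $K$ gradients multiplies the initial distance by at most $2\rho^K$.

**Proposition 2 (Rotational invariance).**

1. Given the restriction of a Haar orthogonal matrix $O$ to a subspace $V$, its restriction to $V^\perp$ is a uniformly random isometry onto $(OV)^\perp$.
2. If $J>2K$, the squared distance from a fixed unit vector in $\mathbb R^J$ to the span of $2K$ independent standard Gaussian vectors has law $\mathrm{Beta}(J/2-K,K)$.

**Proposition 3 (Rogers, 1963).** For fixed $B\ge0$ and $d\to\infty$, a ball of radius $R$ in $\mathbb R^d$ can be covered by at most $2^{Bd}$ balls of radius $(1+o(1))2^{-B}R$.

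**Proposition 4 (Allen-Zhu, 2018).** Let $F(z)=\frac1n\sum_if_i(z)+\frac1{2\gamma}\|z-u\|^2$, where each $f_i$ is convex and $L$-smooth. For $\tau\in(0,1)$, Katyusha started at $u$ returns $\hat z$ with

$$\mathbb EF(\hat z)-\min F\le\tau\,(F(u)-\min F),$$

using $O\big((n+\sqrt{n\gamma L})\log(2/\tau)\big)$ component gradients.

We also use the following consequence of (3):

$$\ln\frac1\rho=2\operatorname{arsinh}\frac1{\sqrt{\kappa_n-1}}\le\frac2{\sqrt{\kappa_n-1}}.\tag{4}$$

## B General Lemmas

### B.1 The hard distribution

Put $\alpha=n\mu$ and $\beta=n\mu+L-\mu$, so that $\beta/\alpha=\kappa_n$. Define

$$\nu=\frac{\beta+\alpha}{\beta-\alpha}=\frac{\rho+\rho^{-1}}2,\qquad \frac1{a_j}=\frac{\beta-\alpha}{2\alpha\beta}(y_j+\nu).$$

Then $a_j\in[\alpha,\beta]$. Split $\mathbb R^{J^2}$ into $J$ pieces of dimension $J$, and set

$$D=\operatorname{diag}(a_1I_J,\dots,a_JI_J).$$

Fix $v\in\mathbb R^{J^2}$ whose pieces satisfy $\|v_j\|^2=R^2/(nJ)$.

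Let $O_1,\dots,O_n$ be independent Haar orthogonal matrices on $\mathbb R^{J^2}$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nJ^2}$, define

$$f_i(x)=\frac\mu2\|x\|^2+\frac12\big\langle x_i,(O_iDO_i^\top-\alpha I)x_i\big\rangle-\langle O_iDv,x_i\rangle.\tag{5}$$

Each Hessian lies between $\mu I$ and $LI$. Since $\alpha=n\mu$, the average is

$$f(x)=\frac1n\sum_i\Big[\frac12\langle x_i,O_iDO_i^\top x_i\rangle-\langle O_iDv,x_i\rangle\Big].$$

Hence $x_*=(O_1v,\dots,O_nv)$ and $\|x_*\|=R$.

### B.2 Reduction to polynomials

The next lemma adapts the block Krylov reduction of Chewi et al. (2023). It is an exact coupling, so it preserves exponentially small probabilities.

**Lemma 1.** *Run a deterministic method without advice on (5), using at most $K$ calls. Let $K_i$ be its number of calls to $f_i$. The run can be coupled with independent standard Gaussian vectors $\xi_{i,l}\in\mathbb R^{J^2}$, for $i\le n$ and $l\le2K$, so that almost surely*

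$$v-O_i^\top\hat x_i\in r_i(D)v+Z_i,\qquad Z_i=\operatorname{span}\{D^k\xi_{i,l}:k\ge0,\ l\le2K\}.$$

*Here $r_i$ is a random real polynomial with $r_i(0)=1$ and $\deg r_i\le K_i$.*

*Proof.* We sample the rotations only as they are needed. Maintain a subspace $V_i$, initially $\{0\}$, on which $O_i$ is already defined. There are two ways to enlarge it.

- *To reveal $O_i^\top y$.* If $y\notin O_iV_i$, let $e$ be the normalized component of $y$ orthogonal to $O_iV_i$. Define $O_i^\top e$ as the normalized projection of the next unused $\xi_{i,l}$ onto $V_i^\perp$. Add this vector to $V_i$.
- *To reveal $O_iw$.* If $w\notin V_i$, map the normalized component of $w$ orthogonal to $V_i$ to a fresh uniform unit vector in $(O_iV_i)^\perp$. Add $w$ to $V_i$.

To answer a call $(i,x)$, first reveal $w=O_i^\top x_i$, and then reveal $O_iD(w-v)$. By (5), these determine the value and the gradient. When the method stops, reveal each $O_i^\top\hat x_i$ and complete the rotations uniformly.

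Every requested vector is a function of information already revealed. By Proposition 2 and induction, each step samples from the correct conditional law. The rotations and the run therefore have their original joint distribution. Each block uses at most $K+1\le2K$ Gaussian vectors.

We claim that after $k$ calls to $f_i$,

$$V_i\subseteq\operatorname{span}\{Dv,\dots,D^kv\}+Z_i.$$

The first operation adds a vector in $V_i+Z_i$. The second adds $D(w-v)$ with $w\in V_i$, and $DZ_i\subseteq Z_i$. The claim follows by induction. At the end, $O_i^\top\hat x_i\in V_i$, which proves the lemma. ∎

### B.3 The geometric mean of a residual polynomial

The nodes $a_j$ discretize the harmonic measure of $[\alpha,\beta]$ seen from the origin. The next lemma is a discrete version of the corresponding classical inequality from potential theory; see Driscoll et al. (1998) for background. A polynomial can vanish at some nodes, so a few must be discarded.

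**Lemma 2.** *Let $1\le K<J$. If $r(0)=1$ and $\deg r=k\le K$, then some set $S\subset\{1,\dots,J\}$ of size $J-K$ satisfies*

$$\prod_{j\in S}|r(a_j)|\ge\big(\rho^{J-K}(12J^2)^{-K}\big)^k.$$

*Proof.* Factor $r(a)=\prod_{l=1}^k(1-b_la)$ over $\mathbb C$. With $w_l=2\alpha\beta b_l/(\beta-\alpha)-\nu$, we have

$$r(a_j)=\prod_{l=1}^k\frac{2(y_j-w_l)}{2(y_j+\nu)}.\tag{6}$$

*Numerators.* Lagrange interpolation of the constant function gives, for every $w\in\mathbb C$,

$$1=\sum_{j=1}^J\frac{\prod_{j'\ne j}2(w-y_{j'})}{T_J'(y_j)}.$$

Since $|T_J'(y_j)|\ge J$, some index $j(w)$ satisfies $\prod_{j\ne j(w)}2|w-y_j|\ge1$. Choose $S$ of size $J-K$ that avoids $j(w_1),\dots,j(w_k)$.

If $|w_l|\le2$, every factor $2|w_l-y_j|$ is at most $6$. Removing at most $K$ further factors therefore gives

$$\prod_{j\in S}2|w_l-y_j|\ge6^{-K}.$$

If $|w_l|>2$, every factor exceeds $1$, so the same bound holds.

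*Denominators.* By Proposition 1 and the symmetry of the nodes,

$$\prod_{j=1}^J2(y_j+\nu)=2T_J(\nu)\le2\rho^{-J}.$$

Each factor satisfies

$$2(y_j+\nu)=\frac{(\rho+\cos\phi_j)^2+\sin^2\phi_j}\rho\ge\frac1{\rho J^2}.$$

Thus $\prod_{j\in S}2(y_j+\nu)\le2\rho^{-(J-K)}J^{2K}$. Substitute both estimates into (6) and use $2\le2^K$. ∎

## C Analysis of Local Methods with Advice

### C.1 The probability of success without advice

**Lemma 3.** *With the parameters of Theorem 1, every deterministic method that makes at most $K$ calls to (5) without advice satisfies*

$$\mathbb P\big(\|\hat x-x_*\|\le2^{-B-2\eta}\rho^{K/n}R\big)\le2^{-(B+\eta/2)d}.$$

*Proof.* Since $\log J/J=O(J^{-1/2})$, a sufficiently large constant in the assumption on $J$ ensures that $J>4K$ and

$$\Big(1-\frac KJ\Big)(12J^2)^{-2K^2/(J-K)}\ge4^{-\eta},\tag{7}$$

$$\frac{4K(B+1)+1+(K+1)\log_2J}J\le\frac\eta2.\tag{8}$$

Use the coupling of Lemma 1. Let $W_{ij}$ be the squared distance from $v_j/\|v_j\|$ to the span of the $j$-th pieces of $\xi_{i,1},\dots,\xi_{i,2K}$. These variables are independent, with law $\mathrm{Beta}(b,K)$ for $b=J/2-K$. Since $D$ is a scalar on each piece,

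$$\|\hat x-x_*\|^2\ge\frac{R^2}{nJ}\sum_{i,j}r_i(a_j)^2W_{ij}.$$

*Step 1: success forces a small geometric mean.* Apply Lemma 2 to each $r_i$. This gives a set $\mathcal S$ of $N=n(J-K)$ pairs $(i,j)$. Because $\sum_i\deg r_i\le K$,

$$\prod_{(i,j)\in\mathcal S}|r_i(a_j)|\ge\big(\rho^{J-K}(12J^2)^{-K}\big)^K.$$

Let $G_{\mathcal S}$ be the geometric mean of $W_{ij}$ over $\mathcal S$. The arithmetic–geometric mean inequality and (7) give

$$\|\hat x-x_*\|^2\ge R^2\Big(1-\frac KJ\Big)\rho^{2K/n}(12J^2)^{-2K^2/N}G_{\mathcal S}\ge4^{-\eta}R^2\rho^{2K/n}G_{\mathcal S}.$$

The event in the lemma therefore implies that some set of $N$ pairs has $G_{\mathcal S}\le g$, where $g=4^{-B-\eta}$. This condition no longer involves the method.

*Step 2: a small geometric mean is unlikely.* The distribution function $F$ of $W_{ij}$ satisfies

$$F(w)\le w^b\,\frac{\Gamma(b+K)}{\Gamma(b+1)\Gamma(K)}\le J^Kw^b.$$

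The variables $F(W_{ij})$ are independent and uniform on $[0,1]$, so $\mathbb E\,F(W_{ij})^{-(1-1/J)}=J$. For a fixed $\mathcal S$, Markov's inequality gives

$$\mathbb P(G_{\mathcal S}\le g)\le\mathbb P\Big(\prod_{\mathcal S}F(W_{ij})\le(J^Kg^b)^N\Big)\le\big(J^{K+1}g^{b(1-1/J)}\big)^N.$$

There are at most $2^{nJ}$ choices of $\mathcal S$. Moreover, $N\le nJ=d/J$ and

$$2b\Big(1-\frac1J\Big)N=d\Big(1-\frac{2K}J\Big)\Big(1-\frac1J\Big)\Big(1-\frac KJ\Big)\ge d\Big(1-\frac{4K}J\Big).$$

By a union bound, the base-two logarithm of the required probability, divided by $d$, is at most

$$\frac{1+(K+1)\log_2J}J-(B+\eta)\Big(1-\frac{4K}J\Big).$$

By (8), this is at most $-B-\eta/2$. ∎

### C.2 Proof of Theorem 1

Fix the seed. Each advice string defines a deterministic method without advice. Apply Lemma 3 to each of the at most $2^{Bd}$ strings, take a union bound, and average over the seed. ∎

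### C.3 Proofs of Corollaries 1 and 2

For the lower bound in Corollary 1, take $\eta=J^{-1/4}$ in Theorem 1. For the upper bound, let the advice identify the center nearest to $x_*$ in the cover of Proposition 3. Run the Chebyshev iteration from that center.

For Corollary 2, take $\eta=1$ and $\mu=nL/(2K^2)\le L/2$. Then $\kappa_n-1\ge K^2/n^2$, so (4) gives $\rho^{K/n}\ge e^{-2}$. Combine Theorem 1 with $f(\hat x)-f(x_*)\ge\frac\mu2\|\hat x-x_*\|^2$. ∎

## D Proof of Theorem 2

Set

$$d'=d-1,\qquad\lambda=\Lambda/4\in[2\mu,L/4],\qquad\delta_0=2^{-B-9}R.$$

Since $d'\ge B$, we have $Bd\le(B+1)d'$.

### D.1 A center that no client can locate

We first construct random quadratics $g_{m,i}$ on $\mathbb R^{d'}$, with client averages $g_m$ and overall average $g$, that have three properties.

1. Their Hessians lie between $\lambda I$ and $(L/2)I$, and the minimizer $x^\circ$ of $g$ has norm at most $R/2$.
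2. Everywhere, $\|\nabla g_m-\nabla g\|\le\zeta$.
3. A deterministic method without advice, making at most $K$ calls on one client, outputs a point within $\delta_0$ of $x^\circ$ with probability at most $2^{-(B+3/2)d'}$.

At least one of the following cases applies.

*Case 1: $nL/K^2\ge\Lambda/2$.* Give every client the same instance (5), with $(\mu,L,R)$ replaced by $(\lambda,L/2,R/2)$. Properties 1 and 2 hold. For this instance,

$$\kappa_n-1=\frac{L/2-\lambda}{n\lambda}\ge\frac L{n\Lambda}\ge\frac{K^2}{2n^2}.$$

By (4), $\rho^{K/n}\ge e^{-3}>2^{-5}$. Lemma 3, with $\eta=1$ and $B+1$ in place of $B$, gives Property 3.

*Case 2: $\zeta/R\ge\Lambda/2$.* Here $M\ge2$. Draw $c_1$ and $c_2$ independently and uniformly from the ball of radius $R/2$. Set $g_{m,i}(x)=\frac\lambda2\|x-c_1\|^2$ for $m\le\lfloor M/2\rfloor$, and use $c_2$ for the other clients.

Then $x^\circ$ is a convex combination of $c_1$ and $c_2$, with both weights at least $1/3$. Property 1 holds, and Property 2 follows from $\lambda R\le\zeta$. Given everything on one client, $x^\circ$ is uniform in a ball of radius at least $R/6$. The probability in Property 3 is therefore at most $(6\delta_0/R)^{d'}\le2^{-(B+3/2)d'}$.

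### D.2 Two problems that differ only near the center

Put

$$\ell=\min\Big\{\frac R2,\ \delta_0\sqrt{\frac\lambda{2\mu}}\Big\},\qquad\delta=\ell\sqrt{\frac{2\mu}\lambda}\le\delta_0.$$

For $w\in\mathbb R^d$, let $\varphi(w)=w_d(1-\|w\|^2)_+^2$. This function is continuously differentiable and vanishes outside the unit ball. Inside the ball,

$$\nabla^2\varphi(w)=-4(1-\|w\|^2)(e_dw^\top+we_d^\top+w_dI)+8w_dww^\top.$$

The norm of this matrix is at most $12\|w\|-4\|w\|^3\le8$. Hence $\nabla\varphi$ is $8$-Lipschitz.

For $(x,s)\in\mathbb R^{d'}\times\mathbb R$ and $\sigma\in\{-1,0,1\}$, define

$$f^\sigma_{m,i}(x,s)=g_{m,i}(x)+\mu s^2-\sigma\,\frac{\mu\ell^2}8\,\varphi\Big(\frac{x-x^\circ}\delta,\frac s\ell\Big).$$

Almost everywhere, the Hessian of the last term lies between $\pm\operatorname{diag}(\frac\lambda2I,\mu)$. Every component is therefore $\mu$-strongly convex and $L$-smooth.

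The $x$-gradient of the average $f^\sigma$ vanishes on the line $x=x^\circ$, so the minimizer lies on this line. For $\sigma=\pm1$, it equals $(x^\circ,\sigma\ell\tau_*)$, where $\tau_*$ minimizes

$$\tau^2-\tfrac18\tau(1-\tau^2)_+^2.$$

This function has derivative $-1/8$ at zero, and its second derivative lies in $[1,3]$ almost everywhere. Hence $1/24\le\tau_*\le1/8$. Both minimizers have norm at most $R$. All clients receive the same added terms, so Property 2 gives Assumption 2.

### D.3 The two problems are indistinguishable

Fix the seed and consider the problem $f^0$. Fix also a round, a client, a string and an index $k\le K$. The $x$-part of that client's $k$-th query is the output of a method of the kind described in Property 3.

By a union bound, the probability that any such query is within $\delta_0$ of $x^\circ$ is at most

$$MKT\cdot2^{(B+1)d'}\cdot2^{-(B+3/2)d'}\le2^{d/4-d'/2}\le\frac12.$$

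Outside this event, every query on $f^0$ avoids the support of the perturbation. By induction over the calls, the runs on $f^0$, $f^1$ and $f^{-1}$ then coincide and return the same point.

For any point, the average of its squared distances to the two minimizers is at least $(\ell/24)^2$. Averaging over the seed, the quadratics and a uniform sign shows that some fixed problem satisfies

$$\mathbb E\|\hat x-x_*\|^2\ge\frac{\ell^2}{1152}\ge cR^2\min\Big\{1,\ 4^{-B}\frac\Lambda\mu\Big\}.\qquad∎$$

## E Analysis of Algorithm 1

### E.1 Message length

Rounding changes a vector by at most $\sqrt\omega\,U\le U$. All messages therefore lie in the ball of radius $5U$. The grid cubes centered at possible messages have disjoint interiors and lie in the ball of radius $5.5U$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of possible messages is thus at most

$$\big(5.5\sqrt{2\pi e/\omega}\big)^d\le(32/\sqrt\omega)^d=2^{Bd}.$$

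### E.2 One round

For a collection $u=(u_1,\dots,u_M)$, use the norm $\|u\|^2=\frac1M\sum_m\|u_m\|^2$. Let $\Pi$ be the orthogonal projection that replaces every entry by the average. Define

$$u_{*,m}=x_*+\gamma\nabla f_m(x_*),\qquad z_*=(x_*,\dots,x_*),$$

and let $z_{t,m}$ be the exact solution of the local problem in round $t$.

**Lemma 4.** *We always have $\|u_{t,m}-z_{t,m}\|\le4U$. If, conditionally on $u_t$, every client satisfies $\mathbb E\|\hat z_{t,m}-z_{t,m}\|^2\le\omega^2U^2$, then, conditionally on $u_t$,*

$$\mathbb E\|q_t-z_t\|^2\le2\omega U^2$$

*and*

$$\mathbb E\|u_{t+1}-u_*\|^2\le\|u_t-u_*\|^2-2\gamma\mu\|z_t-z_*\|^2+9\omega U^2.$$

*Proof.* Omit the index $t$. Put $p=z-z_*$ and $h_m=\gamma(\nabla f_m(z_m)-\nabla f_m(x_*))$. Local optimality and strong convexity give

$$u-u_*=p+h,\qquad\langle p_m,h_m\rangle\ge\gamma\mu\|p_m\|^2.$$

Since $\|u_m\|\le2U$ and $\|u_{*,m}\|\le U$, both $\|p_m\|$ and $\|h_m\|$ are at most $3U$. It follows that $\|z_m\|\le4U$ and $\|u_m-z_m\|\le4U$.

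The exact splitting update is $\tilde u=u-z+\Pi(2z-u)$. Since $\Pi u_*=z_*$,

$$\tilde u-u_*=\Pi p+(I-\Pi)h.$$

The two terms are orthogonal, so

$$\|\tilde u-u_*\|^2\le\|p\|^2+\|h\|^2\le\|u-u_*\|^2-2\gamma\mu\|p\|^2.\tag{9}$$

Write $q=z+e+e'$, where $e_m=P_{4U}\hat z_m-z_m$ and $e'$ is the rounding error. Then $\mathbb E\|e\|^2\le\omega^2U^2$. Given $e$, the vector $e'$ has mean zero and squared norm at most $\omega U^2$. This proves the bound on $q-z$.

Before projection, the server's update equals $\tilde u+(2\Pi-I)(e+e')$. The map $2\Pi-I$ is an isometry, and projection does not increase the distance to $u_*$. The final rounding adds at most $\omega U^2$ to the expected squared distance. Using $\|\tilde u-u_*\|\le3U$, we obtain

$$\mathbb E\|u_{t+1}-u_*\|^2\le\|\tilde u-u_*\|^2+6\omega U^2+\omega^2U^2+2\omega U^2.$$

Combine this with (9) and $\omega\le1$. ∎

### E.3 Proof of Theorem 3

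Suppose first that $\Lambda<L$. The local objective is $(1/\gamma)$-strongly convex and $(L+1/\gamma)$-smooth. By Lemma 4, its minimizer is within $4U$ of the starting point. Proposition 4 with

$$\tau=\frac{\omega^2}{16(1+\gamma L)}$$

therefore supplies the accuracy required by that lemma. If $\gamma L\le K^2$, the cost is at most $C_1\theta(n+\sqrt{n\gamma L})$ calls, for a universal $C_1\ge1$.

Choose

$$\frac1\gamma=\frac{4C_1^2\theta^2nL}{K^2}+\frac\zeta R.$$

Then $\gamma L\le K^2$, $U\le2R$, and $\mu\le\Lambda\le1/\gamma\le4C_1^2\theta^2\Lambda$. If $K\ge2C_1\theta n$, the local cost is at most $K$.

Sum the inequality of Lemma 4 over the rounds. Since $\|u_0-u_*\|\le U$ and $T\ge1/\omega$,

$$\frac1T\sum_{t<T}\mathbb E\|z_t-z_*\|^2\le\frac{U^2}{2\gamma\mu}\Big(\frac1T+9\omega\Big)\le\frac{5\omega U^2}{\gamma\mu}.$$

Also, $\|\bar q_t-x_*\|^2\le2\|z_t-z_*\|^2+2\|q_t-z_t\|^2$. Hence

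$$\mathbb E\|\hat x-x_*\|^2\le\frac{14\,\omega U^2}{\gamma\mu}\le C\theta^2\,4^{-B}\,\frac\Lambda\mu\,R^2.$$

If $\Lambda=L$, use the grid with $U=R$, and let each client upload $\nabla f_m(x_t)$ at a cost of $n\le K$ calls. Starting from $x_0=0$, set

$$x_{t+1}=\mathcal C\big(P_R(x_t-\nabla f(x_t)/L)\big).$$

The gradient step is a contraction and the rounding is unbiased, so

$$\mathbb E\|x_{t+1}-x_*\|^2\le(1-1/\kappa)\,\mathbb E\|x_t-x_*\|^2+\omega R^2.$$

For $T\ge1/\omega$, this gives $\mathbb E\|x_T-x_*\|^2\le(e^{-T/\kappa}+\omega\kappa)R^2\le2\omega\kappa R^2$, as required. ∎
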